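# Computing the Joint Distribution of Order Statistics Faster than the Spilling Dynamic Program

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic program of Galgana, Greenwald and Oyakawa computes the joint distribution function of $d$ order statistics of $n$ independent random variables in $O(dnD)$ operations. Its table size $D$ reaches $(1+n/d)^d$. We give three faster exact algorithms. The first takes $(1+n/d)^d\,\mathrm{poly}(d,\log n)$ operations and $O(n)$ memory, and extends to variables on graphs of bounded treewidth. The second handles all $n$ order statistics in $O(1.97^n)$ operations, where the table has $2^n$ entries. It also lowers the base for the permanent in characteristic zero from $1.9845$ to $1.97$. The third takes $n^{O(1)}(1-\varepsilon)^d(1+n/d)^d$ operations for all $n$ and $d$, with an absolute constant $\varepsilon>0$.

## 1 Introduction

Sorting real random variables $X_1,\dots,X_n$ gives their order statistics $X_{(1)}\le\dots\le X_{(n)}$.

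Joint probabilities of order statistics determine the error rates of multiple testing procedures, and they arise in the study of auctions and queues. Specialized methods apply when the variables come from a few populations [4, 5]. For arbitrary distributions, the methods of Boncelet [2], of Kiah, Vardy and Yao [3], and of Galgana, Greenwald and Oyakawa [1] fill a table of probabilities. For $d$ order statistics, the best bound we know is that of [1], which makes $n$ passes over a table with up to $(1+n/d)^d$ entries.

**Main Contribution.** We show that the $n$ passes and the storage of the table can both be avoided. We also show that, for large $d$, the running time can be exponentially smaller than the table itself. The worst-case bounds compare as follows.

| Setting | Bound of [1] | This paper |
|---|---|---|
| Independent, fixed $d$ | time $O(n^{d+1})$, memory $O(n^d)$ | time $O(n^d\log^2n)$, memory $O(n)$ (Theorem 1) |
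| Independent, $d=n$ | time $O(n^22^n)$ | time $O(1.97^n)$ (Theorem 2) |
| Independent, any $d$ | time $O(dn(1+n/d)^d)$ | time $n^{O(1)}(1-\varepsilon)^d(1+n/d)^d$ (Theorem 3) |
| On a graph, fixed $d$ | time $O(h^{2b+1}n^{d+1})$, memory $O(h^bn^d)$ | time $O(h^{3w+3}n^d\log^2n)$ or $O(h^{w+1}n^{d+1})$, memory linear in $n$ (Theorem 4) |

In the last row, $h$ is the number of states of a variable, $b$ is the size of the largest boundary set in [1], and $w\le b$ is the width of a tree decomposition.

As in [1], arithmetic operations have unit cost. We work over $\mathbb C$ with roots of unity available, as is usual for the fast Fourier transform. Theorem 2 needs only rational constants. Memory bounds exclude the input.

**Definition 1.** Given ranks $1\le c_1<\dots<c_d\le n$ and thresholds $x_1\le\dots\le x_d$, the problem is to compute
$$F=\Pr\big(X_{(c_1)}\le x_1,\dots,X_{(c_d)}\le x_d\big).$$

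The ordering of the thresholds is no restriction, since $x_j$ can be replaced by $\min_{i\ge j}x_i$.

Section 2 restates the problem in terms of a polynomial, and Section 3 describes the work we build on. Section 4 gives the three algorithms for independent variables. Section 5 treats dependence, and Section 6 concludes.

## 2 The Combinatorial Problem

The thresholds cut the line into $d+1$ bins, closed on the right. View the variables as balls, and let $N_j$ be the number of balls in bin $j$. Then $F$ is the probability that $N_1+\dots+N_j\ge c_j$ for every $j\le d$. We use the following notation.

- With $c_0=0$ and $c_{d+1}=n$, the *gaps* are $\delta_j=c_j-c_{j-1}$.
- Put $q=d$ if $c_d=n$, and $q=d+1$ otherwise. The gaps $\delta_1,\dots,\delta_q$ are positive and sum to $n$.
- Put $D=\prod_{j\le d}(1+\delta_j)$ and $\Delta=\prod_{j\le q}(1+\delta_j)$.
- For a vector $v$, we write $|v|$ for the sum of its entries and $[z^v]$ for extraction of the coefficient of $z^v$.

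The inequality of arithmetic and geometric means gives
$$D\le\Delta\le(1+n/q)^q\le(n+1)(1+n/d)^d.\tag{1}$$

**Definition 2.** Set $z_{q+1}=0$ and $P(z_1,\dots,z_q)=\mathbb E\prod_{j\le d+1}z_j^{N_j}$. This is a homogeneous polynomial of degree $n$. On such polynomials, define a linear functional $\Lambda$ by
$$\Lambda(z^v)=\begin{cases}1&\text{if }v_1+\dots+v_j\ge\delta_1+\dots+\delta_j\text{ for all }j\le q,\\0&\text{otherwise.}\end{cases}$$

For every joint law, $F=\Lambda(P)$. Suppose the variables are independent and ball $i$ falls in bin $j$ with probability $p_{ij}$. Then
$$P=\ell_1\cdots\ell_n,\qquad \ell_i=\sum_{j\le q}p_{ij}z_j .$$

## 3 Related Works

### 3.1 Galgana, Greenwald and Oyakawa's Algorithm

The algorithm of [1] gives bin $j$ capacity $\delta_j$ and lets surplus balls spill to the right. The occupancies of the first $d$ bins take $D$ values, and $F$ is the probability that all these bins end up full. Updating the distribution once per ball costs $O(dnD)$ operations. The trellis algorithm of [3] costs $O(dn^{d+1})$.

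When all gaps equal one, we call the bins *slots*, and a state is a set $S\subseteq[n]$. Let $z_j$ act on formal linear combinations of states by adding to $S$ its first free slot at or after $j$. The result is zero if there is no such slot.

These operators commute. If two balls would take different slots, each takes its own in either order. If they would take the same slot, they fill it and the next free one in either order. Throwing the balls from left to right shows that $\Lambda(f)$ is the coefficient of the state $[n]$ in $f\cdot\varnothing$.

### 3.2 Curticapean's Insight

Let $B_1,\dots,B_G$ be polynomials, and let $\psi_u=\sum_gB_g^u$. For an integer partition $\pi$ with $n_u$ parts of size $u$, put $\psi_\pi=\prod_u\psi_u^{n_u}$. Newton's identities give
$$B_1\cdots B_G=\sum_{\pi\vdash G}\Big(\prod_u\frac{(-1)^{(u-1)n_u}}{u^{n_u}\,n_u!}\Big)\psi_\pi .\tag{2}$$
This sum has $2^{O(\sqrt G)}$ terms.

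Curticapean [6] used the corresponding Binet–Minc formula to compute permanents in $(2-10^{-40})^nn^{O(1)}$ operations. He orders small parts by their least element, following Koivisto [8], and records large parts by their multiplicities. Yao, Wang and Liu [7] lowered the base to $1.9845$, the best value we know. Both algorithms work over every commutative ring.

Our Lemma 4 adapts their dynamic program, and the state count of [7], to spilling. The choice of scale in Lemma 7 is Curticapean's. The new steps in our exponential savings are Lemma 5, the treatment of large exponents in Lemmas 6 and 7, and the reduction in Theorem 3.

### 3.3 Other Ingredients

Our evaluation formula is in the tradition of the Ryser and Glynn formulas and their versions for repeated columns [11]. Fast product trees are standard for $d=1$ [12]. A multivariate product tree would also give time about $n^d$ for fixed $d$, but it would need memory of that order.

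Nederlof [9] obtained savings for set partitions with many parts in the decision setting. Björklund, Kaski, Koana and Nederlof [10] regroup factors by type to keep partial products balanced, whereas we reorder them to keep partial products unbalanced. Lemma 6 is an elementary form of Griffiths–Dwork reduction after deformation by a diagonal polynomial, as used for example in [13].

## 4 Our Solution

### 4.1 Spilling as Polynomial Division

Spilling out of bin $j$ divides by $z_j^{\delta_j}$, drops the remainder, and renames $z_j$ as $z_{j+1}$. We first show that the divisor may be changed.

**Definition 3.** For each $j\le q$, choose a monic univariate polynomial $a_j$ of degree $\delta_j$. Let $T_jf$ be the quotient of $f$ by $a_j(z_j)$, evaluated at $z_j=z_{j+1}$.

**Lemma 1.** For every such choice, $F=T_q\cdots T_1P$.

*Proof.* For $a_j=z^{\delta_j}$, the operator $T_j$ sends $z_j^k$ to $z_{j+1}^{k-\delta_j}$ if $k\ge\delta_j$, and to zero otherwise. The composition then agrees with $\Lambda$ on monomials of degree $n$.

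Any choice of $T_j$ lowers total degree by at least $\delta_j$. The difference between two choices lowers it by more than $\delta_j$. Since $\deg P\le\sum_j\delta_j$, changing one $a_j$ does not change the result. ∎

**Lemma 2.** Suppose the root sets $A_j$ of the $a_j$ are pairwise disjoint and avoid $0$. For $S\subseteq[q]$, keep $z_j$ free when $j\in S$, and put $z_j=z_{j+1}$ otherwise. Then
$$F=\sum_{S\subseteq[q]}\ \sum_{\rho\in\prod_{j\in S}A_j}\ \operatorname*{Res}_{z_S=\rho}\ \frac{P(z)}{\prod_{j\le q}a_j(z_j)\prod_{j\in S}(z_j-z_{j+1})}.\tag{3}$$
Here the residue is the Laurent coefficient of $\prod_{j\in S}(z_j-\rho_j)^{-1}$.

*Proof.* The quotient of $f$ by $a_j$ is $f/a_j$ minus its principal parts. Hence
$$T_jf=\frac{f|_{z_j=z_{j+1}}}{a_j(z_{j+1})}+\sum_{\rho\in A_j}\operatorname*{Res}_{z_j=\rho}\frac{f}{a_j(z_j)(z_j-z_{j+1})}.$$
The right side is also defined, and linear, on rational functions whose denominator is a polynomial in $z_j$ with roots in $A_1\cup\dots\cup A_{j-1}$. Each of its terms is a function of the same kind for the index $j+1$.

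We may therefore expand Lemma 1 term by term, letting $S$ record the steps at which a residue is taken. Near $\rho$, the only vanishing factors of the denominator in (3) are the $a_j(z_j)$ with $j\in S$. So the substitutions commute with the residues. ∎

### 4.2 Few Order Statistics: Algorithm and Performance Analysis

With simple roots, (3) expresses $F$ through $\Delta$ values of $P$. We choose the roots so that many terms coincide and the remaining points lie on few lines.

**Lemma 3.** For any joint law, $F$ can be computed from the restrictions of $P$ to
$$O\big(\min\{D,\ d^2n^{-1}(1+n/d)^d\}\big)$$
affine lines. The lines are processed one at a time, each with $O(n(d+\log n))$ further operations and $O(n)$ memory.

*Proof.* Let $\delta_{\min}=\min_{j\le q}\delta_j$ and $g=\lceil\delta_{\min}/q\rceil$. Multiplying $P$ by $z_j$ while raising $\delta_j$ by one preserves $\Lambda(P)$. In this way, round each gap up to a multiple $\delta_j'\le(1+1/q)\delta_j$ of $g$. The resulting polynomial $P'$ is homogeneous of a degree that is at most $2n$ and divisible by $g$.

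Take $a_j=z^{\delta'_j}-j^{\delta'_j}$. For $\rho\in\prod_j(A_j\cup\{*\})$, put $z_j=z_{j+1}$ if $\rho_j=*$, and $z_j=\rho_j$ otherwise. Formula (3) becomes
$$F=\sum_\rho \frac{P'(z)}{\prod_{\rho_j=*}a_j(z_j)\ \prod_{\rho_j\ne*}a_j'(z_j)(z_j-z_{j+1})}.\tag{4}$$
A summand is unchanged when all entries of $\rho$ other than $*$ are multiplied by the same $g$th root of unity.

Let $j^*$ index a largest gap, and group the summands by $(\rho_j)_{j\ne j^*}$. Within a group, $z_{j^*}$ and the coordinates that copy it share a value $t$, and all other coordinates are constant. The points of a group thus lie on a line.

The $g$th roots of unity act freely on the groups, apart from the group whose entries are all $*$. We keep one group per orbit and multiply its sum by $g$. To choose it, require the first entry other than $*$ to have argument in $[0,2\pi/g)$. The number of lines is at most
$$1+\frac{3\Delta}{g(1+\delta_{j^*})}.$$
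This is $O(D)$, since $\Delta\le D(1+\delta_{j^*})$. The other bound follows from
$$g(1+\delta_{j^*})\ge\frac{(1+\delta_{\min})\,n}{2q^2},\qquad \frac{\Delta}{1+\delta_{\min}}\le(1+n/d)^d,\qquad n\le(1+n/d)^d.$$

On a line, $P'$ is $P$ times a monomial in $t$. Its values on $A_{j^*}$ come from one discrete Fourier transform, and its value at $t=z_{j^*+1}$ comes from Horner's rule. As $t$ runs through the geometric progression $A_{j^*}$, each power in the denominator of (4) is updated by one multiplication. The denominators therefore cost $O(nd)$ operations per line. ∎

**Theorem 1.** For independent variables, $F$ can be computed with $O(n)$ memory and
$$O\big(d^2(d+\log^2n)(1+n/d)^d\big)$$
operations. On every instance, the number of operations is also $O(n(d+\log^2n)D)$.

*Proof.* Restricting $\ell_1,\dots,\ell_n$ to a line takes $O(nd)$ operations. A balanced product tree multiplies the restrictions in $O(n\log^2n)$ operations and $O(n)$ memory. Apply Lemma 3. ∎

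### 4.3 All Order Statistics: Algorithm and Performance Analysis

Renaming $z_j$ as $z_{c_{j-1}+1}$ turns any instance into one with $n$ unit gaps and the same value of $\Lambda(P)$. We can therefore use the slots of Section 3.1. Tables store only reachable states, at a polynomial cost in bookkeeping.

Apply (2) with $\psi_u=\sum_i\ell_i^u$. It remains to compute $\Lambda(\psi_\pi)$ for each $\pi\vdash n$. Let $R_u$ be a sum of $u$ independent uniform signs, and put
$$\kappa_u=\mathbb E|R_u|,\qquad \kappa(\pi)=\sum_un_u\kappa_u,\qquad \sigma=0.18 .$$
The sequence $\kappa_u$ is nondecreasing, and $\kappa_{2k-1}=\kappa_{2k}=2k\binom{2k}{k}4^{-k}$. We use one method when $\kappa(\pi)$ is small and another when it is large.

**Lemma 4.** If $\kappa(\pi)\le\sigma n$, then $\Lambda(\psi_\pi)$ can be computed in $2^{o(n)}1.969^n$ operations.

*Proof.* Fix $\beta\in(1,2)$ and define
$$f_\beta(u)=\min\Big\{6,\ \max\Big\{0,\ (u-1)\log_2\frac1{\beta-1}-\log_2\beta\Big\}\Big\},\qquad E_\beta=\log_2\Big(\beta+\frac{\beta}{64(\beta-1)}\Big).$$
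We first give an algorithm of cost
$$2^{\,E_\beta n+\sum_un_uf_\beta(u)+o(n)}.\tag{5}$$

Call $u$ *small* if $f_\beta(u)<6$. The small sizes are bounded by a constant. Let $\pi$ have $b$ parts that are not small. The product of their power sums is $\sum_gC_g\ell^g$, where $g\in\mathbb N^n$ has at most $b$ nonzero entries. Any one $C_g$ can be computed in $2^{o(n)}$ operations: process the $n$ coordinates in turn, and record the sub-multiset of parts already assigned.

Introduce formal variables $\alpha_i$ and $\tau_u$, and put
$$Q=\sum_i\alpha_i\ell_i+\sum_{u\text{ small}}\tau_u\psi_u .$$
Up to known factorials, $\ell^g\prod_{u\text{ small}}\psi_u^{n_u}$ is the coefficient of $\alpha^g\prod_{u\text{ small}}\tau_u^{n_u}$ in $\exp Q$. The polynomial $Q$ has polynomially many monomials. Let $Q_j$ collect those whose first $z$-variable is $z_j$.

Apply $\exp Q_1,\dots,\exp Q_n$ to the empty state, in this order, using their Taylor series. An entry is indexed by a state $S$, an exponent $g$ of $\alpha$, and an exponent $(n'_u)$ of $\tau$. Discard it if $g$ has more than $b$ nonzero entries or if some $n'_u>n_u$. After stage $j$, also discard it if $j\notin S$, since later stages cannot fill that slot. The final entries with $S=[n]$ give all the required coefficients.

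During stage $j$, all slots before $j$ are full. Hence every multiplication by a monomial of $Q_j$ fills the first free slot. Put $k=\sum n'_u$ and $t=\sum(u-1)n'_u$. Then $S$ consists of the first $|g|+k$ slots and $t$ others. For fixed exponents, the number of states is at most
$$\binom{n-|g|-k}{t}\le\beta^{\,n-|g|-k}(\beta-1)^{-t}\le\beta^{\,n-|g|}\,2^{\sum_{u\text{ small}}n_uf_\beta(u)}.$$
Summing over $g$ with at most $b$ nonzero entries gives
$$\sum_g\beta^{-|g|}\le64^{b}\Big(1+\frac1{64(\beta-1)}\Big)^n.$$
There are polynomially many choices of $(n'_u)$, so (5) follows.

Now use the better of $\beta=9/8$ and $\beta=7/4$. We have
$$E_{9/8}+E_{7/4}=\log_2\frac{81}{64}+\log_2\frac{343}{192}<1.18.$$
The following table shows that $f_{9/8}(u)+f_{7/4}(u)\le4.3\,\kappa_u$ for every $u$.

| $u$ | 1–2 | 3–4 | 5–6 | 7–10 | 11–12 | $\ge13$ |
|---|---|---|---|---|---|---|
| $f_{9/8}+f_{7/4}$ is at most | 3 | 6.44 | 7.27 | 8.93 | 9.76 | 12 |
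| $\kappa_u$ is at least | 1 | 1.5 | 1.87 | 2.18 | 2.70 | 2.93 |

The smaller of the two exponents in (5) is at most their average, which is at most
$$\tfrac12(1.18+4.3\sigma)n+o(n)=0.977n+o(n).$$
Finally, $2^{0.977}<1.969$. ∎

A typical state fills about half of every long interval of slots. When $\kappa(\pi)$ is large, we can order the factors so that the computation never visits such a state.

**Lemma 5.** If $\kappa(\pi)\ge\sigma n$, then $\Lambda(\psi_\pi)$ can be computed in $2^{o(n)}1.969^n$ operations.

*Proof.* Fix a small constant $\eta>0$ and then a large constant $M$. We may assume $n\ge M$. Cut the slots into $M$ intervals of nearly equal length. The *type* of a monomial is the vector in $\mathbb N^M$ of its degrees in these intervals. If $\ell_{i,b}$ is the part of $\ell_i$ in interval $b$, the part of $\psi_{|t|}$ of type $t$ is
$$\psi_t=\frac{|t|!}{t_1!\cdots t_M!}\sum_i\prod_{b\le M}\ell_{i,b}^{\,t_b}.\tag{6}$$

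The multinomial theorem writes $\psi_\pi$ as a linear combination of products $\prod_a\psi_{t^a}$, one for each multiset of types. There are $2^{o(n)}$ such multisets. Indeed, the types of size at most $n^{1/(2M)}$ are described by $O(\sqrt n)$ multiplicities, and there are at most $n^{1-1/(2M)}$ larger parts. Fix one multiset.

*Step 1: choosing signs.* We choose $w\in\{\pm1\}^M$ and give each slot the sign of its interval. For $\lambda\in[-1,1]$, put
$$h(\lambda)=\sum_a\big(w\cdot t^a-\lambda|t^a|\big)^+ .$$
We claim that some $w$ satisfies
$$\Big|\sum_{j\le n}w_j\Big|\le\eta n,\qquad h(\lambda)\ge\frac n2\big(\max\{\sigma,|\lambda|\}-\lambda\big)-\eta n\quad\text{for all }\lambda\in[-1,1].\tag{7}$$

Let $K_b=\sum_at^a_b$, so that $\sum_bK_b=n$. Give the sign $+1$ to the fewer than $\sqrt M$ intervals with $K_b>n/\sqrt M$. Give the others independent uniform signs. For a type $t$ of size $u$,
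$$\mathbb E(w\cdot t-\lambda u)^+\ge\mathbb E(R_u-\lambda u)^+\ge\tfrac12\big(\max\{\kappa_u,|\lambda|u\}-\lambda u\big).$$

For the first inequality, randomize the fixed signs, which can only lower the expectation. Then replace each $\pm t_b$ by a sum of $t_b$ independent signs. By convexity this cannot raise the expectation, because that sum has mean zero and lies in $[-t_b,t_b]$. For the second inequality, use $x^+=(|x|+x)/2$ and the fact that $0$ is both a median and the mean of $R_u$.

Summing over $a$ shows that $\mathbb Eh(\lambda)$ satisfies the bound in (7) without the term $\eta n$. Flipping $w_b$ changes $h(\lambda)$ by at most $2K_b$. The Efron–Stein inequality therefore gives $\operatorname{Var}h(\lambda)\le n^2/\sqrt M$. The mean and standard deviation of $\sum_jw_j$ are $O(n/\sqrt M)$.

Both sides of the second inequality in (7) are $n$-Lipschitz in $\lambda$. Chebyshev's inequality, applied to $\sum_jw_j$ and at $O(1/\eta)$ values of $\lambda$, proves the claim for large $M$.

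*Step 2: ordering the factors.* Sort the types by decreasing slope $w\cdot t^a/|t^a|$. The partial sums of the vectors $(|t^a|,w\cdot t^a)$ are the vertices of the graph of a concave piecewise linear function $\phi$ on $[0,n]$. If $x$ lies in a piece of slope $\lambda$, then $\phi(x)=h(\lambda)+\lambda x$. By (7),
$$\phi(x)\ge\frac n2\max\{\sigma,|\lambda|\}-|\lambda|\Big|x-\frac n2\Big|-\eta n\ge\sigma\min\{x,n-x\}-\eta n.\tag{8}$$
The algorithm tries all $2^M$ sign vectors and takes one satisfying $|\sum_jw_j|\le\eta n$ and the final bound in (8).

Apply the factors $\psi_{t^a}$ to the empty state in the sorted order. Apply the summands of (6) separately, one linear form at a time, taking the intervals of sign $+1$ first. At every moment, the table being built involves states $z^v\cdot\varnothing$ with $v$ of one fixed type. Moreover, the point $(|v|,w\cdot v)$ lies on or above the graph of $\phi$.

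*Step 3: counting states.* Put $\omega_j=w_j-\sigma$ if $|v|\le n/2$, and $\omega_j=w_j+\sigma$ otherwise. In both cases, (8) and the bound on $\sum_jw_j$ give
$$\omega\cdot v\ge\tfrac12\sum_j\omega_j+(\sigma/2-2\eta)n,\qquad \sum_j\omega_j^2\le(1+\sigma^2+\eta)n.\tag{9}$$
Let $\theta=0.35$ and $\xi_j=e^{\theta\omega_j}$. Since $e^{0.413}<1+e^{-0.413}$, we have $\xi_k\le1+\xi_j$ for all $j$ and $k$.

Consider a state $S=z^v\cdot\varnothing$, and throw its balls in increasing order of their starting slots. Let $Z\subseteq S$ be the slots taken by balls that started in an earlier interval. The set $Z$ meets each interval in an initial segment, so it has at most $(n+1)^M$ possible values. Every other ball ends in the interval where it started. Hence
$$\xi^v\le\prod_{j\in S\setminus Z}\xi_j\ \prod_{j\in Z}(1+\xi_j).$$
The left side depends only on the type of $v$. Summing over $S$ for each $Z$ shows that the number of states is at most $(n+1)^M\xi^{-v}\prod_j(1+\xi_j)$.

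By (9) and the inequality $1+e^x\le2e^{x/2+x^2/8}$, this is at most
$$(n+1)^M\,2^n\exp\Big(\Big[-\frac{\theta\sigma}2+\frac{\theta^2(1+\sigma^2)}8+O(\eta)\Big]n\Big).$$
The first two terms in brackets sum to less than $-0.01569$, and $2e^{-0.01569}<1.969$. Taking $\eta$ small completes the proof. ∎

**Theorem 2.** For independent variables and any set of ranks, including all $n$ of them, $F$ can be computed in $O(1.97^n)$ operations.

*Proof.* For each of the $2^{O(\sqrt n)}$ partitions in (2), apply Lemma 4 or Lemma 5. ∎

**Corollary 1.** Over a field of characteristic zero, an $n\times n$ permanent can be computed in $O(1.97^n)$ operations.

*Proof.* Lemmas 4 and 5 hold for arbitrary coefficients $p_{ij}$. If $\Lambda(z^v)=1$, then $\sum_jjv_j\le n(n+1)/2$, with equality only for $v=(1,\dots,1)$. Replace $p_{ij}$ by $t^jp_{ij}$. The permanent is then the coefficient of $t^{n(n+1)/2}$ in $\Lambda(P)$. Interpolation recovers it from $O(n^2)$ evaluations, each of cost $2^{o(n)}1.969^n$. ∎

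### 4.4 Any Number of Order Statistics: Algorithm and Performance Analysis

Theorem 2 does not help when the gaps are large. For that range we extract one coefficient with large exponents, at a saving that does not deteriorate as the exponents grow.

Fix an integer $K\ge1$. Let $y=(y_1,\dots,y_k)$, and let $\nu\in\mathbb N^k$ satisfy $\mu\le\nu_j\le K\mu$ for an integer $\mu\ge1$. Write
$$\mathcal B=\{v\in\mathbb N^k:v\le\nu\},\qquad V=|\mathcal B|.$$
Below, "poly" means a polynomial in $\mu k$, and constants may depend on $K$. If $w\in[-1,1]^k$ is supported on $k'$ coordinates and $a>0$, Hoeffding's inequality gives
$$\#\{v\in\mathcal B:\ w\cdot(v-\nu/2)\ge a\}\le V\exp\Big(-\frac{2a^2}{K^2\mu^2k'}\Big).\tag{10}$$

For $L\subseteq[k]$, the *$L$-degree* of $y^v$ is $|v_L|=\sum_{j\in L}v_j$. Call a polynomial *short, of length $l$,* if it is given as a linear combination of poly many products of at most $l$ affine forms. Two operations preserve this property. One is applying $y_j\partial_j$, by the product rule. The other is keeping only the monomials whose pair $(|v_L|,|v|)$ lies in a prescribed set. For this, scale the variables inside and outside $L$ separately and interpolate. We apply these operations only a bounded number of times to any polynomial.

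**Lemma 6.** Let $r\ge1$ be an integer, let $T\ge(r-1)|L|+r$, and put $\Omega=\{v\in\mathcal B:|v_L|\le T\}$. Let $U_1,U_2,\dots$ be poly many short polynomials of $L$-degree at most $r$. Let $\mathcal G$ be a finite, downward closed set of exponent vectors. Then all coefficients
$$[y^{\nu-v}]\,U^g\qquad(v\in\Omega,\ g\in\mathcal G)$$
can be computed in $\mathrm{poly}\cdot|\Omega||\mathcal G|$ operations.

*Proof.* For $\tau\ne0$, define
$$f_g(v)=[y^{\nu-v}]\ U^g\exp\Big(\frac\tau r\sum_{j\in L}y_j^r\Big).$$
This vanishes for $v\in\mathbb N^k\setminus\mathcal B$, and $f_0$ is explicit. For $Q=\sum_{v'}Q_{v'}y^{v'}$, write $(Q*f)(v)=\sum_{v'}Q_{v'}f(v+v')$. If $g_i>0$, then
$$f_g=U_i*f_{g-e_i}.\tag{11}$$
For $j\in L$, applying $y_j\partial_j$ and comparing coefficients gives
$$\tau f_g(v+re_j)=(\nu_j-v_j)f_g(v)-\sum_{i:\,g_i>0}g_i\big((y_j\partial_jU_i)*f_{g-e_i}\big)(v).\tag{12}$$

We compute $f_g$ on $\Omega$ by induction on $|g|$. Let $\Omega^-=\{v\in\mathcal B:|v_L|\le T-r\}$. At points of $\Omega^-$, the $*$-products in (11) and (12) involve only values on $\Omega$. We may therefore replace the earlier tables by zero outside $\Omega$. Since $\Omega$ is downward closed, each such product is computed within $\Omega$, one affine form at a time, in $\mathrm{poly}\cdot|\Omega|$ operations.

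Equation (11) gives $f_g$ on $\Omega^-$. A point $v'\in\Omega\setminus\Omega^-$ has $|v'_L|>(r-1)|L|$, so $v'_j\ge r$ for some $j\in L$. Then $v'-re_j\in\Omega^-$, and (12) gives $f_g(v')$.

Each $f_g(v)$ is a polynomial in $\tau$ of degree at most $|\nu|$. Interpolation from nonzero values of $\tau$ gives its value at $\tau=0$. ∎

**Lemma 7.** There is $\gamma=\gamma(K)>0$ such that the coefficient of $y^\nu$ in a product of at most $K\mu k$ affine forms can be computed in $\mathrm{poly}\cdot e^{-\gamma k}V$ operations.

*Proof.* For bounded $k$, multiply out the product inside $\mathcal B$. Assume from now on that $k$ is large in terms of $K$.

Put $r=\lceil\mu/8\rceil$ and $G=8Kk$. Group the forms into products $B_1,\dots,B_G$ of at most $r$ forms each, allowing empty products. By (2), it suffices to treat one $\psi_\pi$ with $\pi\vdash G$.

*Choosing a scale.* Fix $\beta\in(0,1)$ with $\beta\ln(4e/\beta)\le1/(768K^4)$. Fix $t_0$ with $\beta\sum_{t=1}^{t_0}1/t>2$. If $b_t$ counts the parts of $\pi$ larger than $2^t$, then $\sum_{t\ge1}2^tb_t\le2G$. So for some $t\le t_0$, with $s=2^t$,
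$$b_t\le b:=\frac{\beta G}{ts}.$$

Choose any set $L$ of $\lfloor k/(2Ks)\rfloor$ coordinates, and put
$$T=\frac{\mu|L|}4,\qquad h=\Big\lfloor\frac{|L|}{4s}\Big\rfloor .$$
Since $s$ is bounded and $k$ is large, we have $|L|\ge\max\{8,k/(3Ks)\}$ and $h=\Theta(k)$. Since $r-1<\mu/8$ and $r\le\mu$, we also have $T\ge(r-1)|L|+r$ and $hsr\le T$. By (10), the set $\Omega$ of Lemma 6 satisfies
$$|\Omega|\le Ve^{-|L|/(8K^2)}\le Ve^{-k/(24K^3s)}.\tag{13}$$

For each $u\le s$, split $\psi_u$ into its *light* part, of $L$-degree at most $r$, and the remaining *heavy* part. Both are short, of length $sr$. The binomial theorem turns $\psi_\pi$ into at most $(G+1)^s=e^{o(k)}$ terms. We treat each according to its number of heavy factors.

*Case 1: at most $h$ heavy factors.* Their product $H$ has degree at most $hsr\le T$, so its coefficients in $\mathcal B$ can be computed inside $\Omega$.

Let the $U_i$ be the $s$ light polynomials together with $B_1,\dots,B_G$. Let $\mathcal G$ consist of the exponent vectors in which each light exponent is at most $G$, while the exponents of the $B$'s sum to at most $G$ and at most $b$ of them are nonzero. Multiplying out the power sums with $u>s$ formally, inside $\mathcal G$, writes the term as $H\sum_{g\in\mathcal G}C_gU^g$. We have
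$$|\mathcal G|\le(G+1)^s\sum_{i\le b}\binom Gi^2\le e^{o(k)}(eG/b)^{2b}.$$
The choice of $\beta$ gives
$$2b\ln\frac{eG}b=\frac{2\beta G}{ts}\ln\frac{et2^t}{\beta}\le\frac{2\beta G}{s}\ln\frac{4e}\beta\le\frac{k}{48K^3s}.$$
Lemma 6 supplies every coefficient needed. By (13), the cost is $\mathrm{poly}\cdot Ve^{-k/(48K^3s)+o(k)}$.

*Case 2: more than $h$ heavy factors.* Let $H$ be the product of exactly $h$ of them. Put
$$w_0=\frac{hr}2,\qquad \lambda=\frac{|\nu_L|-w_0}{|\nu|},\qquad w(v)=|v_L|-\lambda|v|.$$
Then $0\le\lambda\le1/(2s)$ and $w(\nu)=w_0$. Every monomial $y^v$ of $H$ has $|v_L|\ge hr$ and $|v|\le hsr$, so it has $w(v)\ge w_0$.

Expand each factor $\psi_u=\sum_gB_g^u$ with $u>\sqrt G$. This gives at most $G^{\sqrt G}$ terms. In each, the cofactor of $H$ is a product of at most $G$ short polynomials of length at most $r\sqrt G$, of which only $O(\sqrt G)$ are distinct.

Split each of these polynomials into its part with $w\ge0$ and its part with $w<0$, and expand by the binomial theorem. The total number of terms is $e^{O(\sqrt G\log G)}=e^{o(k)}$.

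In each term, first multiply out $H$, then multiply by the factors with $w\ge0$, and last by those with $w<0$. Always truncate to $\mathcal B$. After each factor following $H$, discard the monomials with $w(v)<w_0$. No such monomial occurs before the last phase. In the last phase $w$ only decreases, so a discarded monomial cannot contribute to $y^\nu$.

Every exponent visited, even partway through a short factor, lies in $\Omega$ or satisfies
$$w(v)\ge w_0-r\sqrt G\ge\tfrac34w_0 .$$
Now $w(\nu/2)=w_0/2$ and $w_0=\Theta(\mu k)$. By (10) and (13), these exponents form a fraction of $\mathcal B$ that is exponentially small in $k$.

In both cases the rate of saving is bounded below in ter
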